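# Shared Hubs and the Loss of Latent Dimension in Multiview Graph Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian multiview graph regression links several low-rank graph coefficients through one inverse-Wishart covariance matrix, and lets the data choose the latent dimension of each view. We ask whether fusing the views can spoil an inference that each view gets right alone. We show that it can, in a correctly specified model with a proper prior. When the predictor acts through a hub node in several views, the posterior can concentrate on dimensions too small to represent the true coefficients, while the latent vectors diverge at rate $n^{1/4}$. For one hub common to all views, we find the exact threshold in the inverse-Wishart degrees of freedom and the exact order of the posterior odds. For general hub patterns we locate the threshold of each hub within a window that does not depend on the number of nodes. For star-shaped effects, separate analyses give credible intervals with nominal asymptotic coverage. Below the threshold, the fused analysis covers the null edges between leaves with limiting probability $O(s^{-1/2})$, where $s$ is the number of influential nodes. An explicit choice of the degrees of freedom removes the failure.

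*Keywords:* Multiview graph response, Border rank, Dimension selection, Inverse-Wishart prior, Frequentist coverage

## 1 Introduction

Multiview graphs record several kinds of connection among the same nodes. Guha, Rodriguez-Acosta and Dinov [1] regress such graphs on subject-level predictors. Each graph coefficient is the off-diagonal part of a low-rank matrix, and indicators in $\{-1,0,1\}$ select its dimension. The latent vectors of a node in all views share a Gaussian slab with an inverse-Wishart covariance. A natural use of this model is a predictor that acts on the connections of one region, a *hub*, in every view. This article determines what the posterior learns about such effects.

**Existing literature on Bayesian selection of latent dimension.** The theory in [1] concerns the predictive density and the number of selected nodes. It does not address the selected dimension or coverage. For a single graph under the eigenmodel of Hoff [2], Loyal and Chen [3] show that the posterior dimension is at most a constant multiple of the true one as the graph grows. They note that consistency would also require a lower bound. Their prior and asymptotic regime differ from ours.

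Sharper information comes from singular learning theory [4]. Exact marginal likelihood exponents are known for factor analysis at generic covariance matrices [5] and for probabilistic principal components [6]. These exponents are computed on the set of parameters that reproduce the truth. For the model that the posterior selects below, that set is empty.

The underlying algebraic degeneracy is familiar. Low-rank approximations with diverging terms give rise to the border rank of tensors [7], and they are related to ultra-Heywood solutions in factor analysis. Ma and Liu [8] show that posterior factor loadings can diverge under increasingly diffuse slabs, whereas our prior is fixed. Our description of hubs follows the node-based perturbations of Mohan et al. [9].

**Outline of the approach.** A star $e_ov^T+ve_o^T$ on $s$ nodes needs two latent dimensions. Off the diagonal, however, it differs by only $O(t^{-2})$ from the rank-one matrix $(te_o+v/t)(te_o+v/t)^T$. The data cannot detect the difference once $t$ exceeds the order $n^{1/4}$. Each view that uses this approximation gains a factor $n^{(s-1)/4}$ in marginal likelihood. A slab with tail index $\delta$ charges $n^{-(\delta+s-1)/4}$ for the large latent vector. For one view the charge always exceeds the gain. Under fusion the charge is paid once and the gain is collected in every view. The proofs establish this accounting over all dimensions and signs, and over the whole unbounded parameter space.

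**Novelty of the results.** **(1) Consistency.** We prove exact recovery of the nodes and dimensions, with nominal coverage, for low-rank coefficients with hubs, provided no hub is shared too widely. **(2) A sharp threshold.** We show that fusion can select a dimension that cannot represent the truth, and we find exactly when this happens for one common hub. We know of no earlier result of this kind. **(3) Uncertainty quantification.** We show that the failure reaches the identifiable edge coefficients.

Section 2 describes the model and Section 3 states the main results. Section 4 treats coverage for stars, and Section 5 concludes. Appendix A contains the proofs.

## 2 Predictor-Dependent Joint Learning of Graphs

### 2.1 Notations

There are $K$ nodes, $M$ views and $n$ subjects. We write $\operatorname{off}(A)$ for $A$ with its diagonal set to zero, $e_k$ for a coordinate vector, and $\|\cdot\|$ for the Frobenius norm. The largest absolute entry is $\|\cdot\|_\infty$. A star superscript marks a true value.

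### 2.2 Model Development

As in the theoretical section of [1], there is one key predictor and no auxiliary predictor. The $x_i$ are i.i.d. and bounded, with $Ex_i^2>0$. Given the predictors, the edge weights $y_{i,m,kl}$, $k<l$, are independent. They are $N(x_i\gamma_{m,kl},1)$ in a continuous view, and Bernoulli with logit $x_i\gamma_{m,kl}$ in a binary view. The coefficients are

$$\gamma_{m,kl}=\sum_{j=1}^R\lambda_m^{(j)}\beta_{m,k}^{(j)}\beta_{m,l}^{(j)},\qquad \lambda_m^{(j)}\in\{-1,0,1\}.$$

They form symmetric matrices $\Gamma_m$ with zero diagonal, and $\Gamma=(\Gamma_1,\dots,\Gamma_M)$. The *latent dimension* of view $m$ is $r_m=\sum_j|\lambda_m^{(j)}|$, and $\mathbf r=(r_1,\dots,r_M)$.

### 2.3 Joint Prior on Coefficients

We use the prior $\Pi$ of [1]. Let $\xi$ be the set of active nodes. Given $\xi$ and $J$, the stacked vectors $(\beta_{m,k}^{(j)})_{m,j}$ are independent $N(0,J)$ for $k\in\xi$, and zero otherwise. Further, $J\sim IW(\nu,I_{RM})$. The variables $\xi,\lambda,J$ are independent. We need only that each value of $\xi$ and $\lambda$ has positive probability, and that the law of $\lambda$ is invariant under sign changes. Put

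$$\delta=\nu-RM+1>0 .$$

Let $B_m$ be the $|\xi|\times r_m$ matrix of latent coordinates with $\lambda_m^{(j)}\ne0$, and let $\Lambda_m$ be the diagonal matrix of their signs. Write $\Sigma_m=B_m\Lambda_mB_m^T$ and $B=[B_1,\dots,B_M]$. A principal $d\times d$ block of $J$ is $IW(\delta+d-1,I_d)$. Integrating it out shows that, given $\xi$ and $\lambda$, the matrix $B$ has the matrix-$t$ density [10]

$$\pi_\delta(B)\propto\det(I+BB^T)^{-(\delta+|\xi|-1+\sum_m r_m)/2}.\tag{1}$$

## 3 Posterior Behaviour of the Latent Dimensions

### 3.1 Notations

We let $n\to\infty$ with everything else fixed. The posterior is $\Pi_n$, and limits of posterior probabilities are in probability. A quantity $X$ is *tight* if $\Pi_n(\|X\|>A_n)\to0$ whenever $A_n\to\infty$. Let $S$ be the set of nodes with a nonzero true coefficient in some view, and let $s=|S|$. Credible intervals are equal-tailed, with level $1-\alpha$.

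### 3.2 Assumptions and Main Results

**(A) Low rank with hubs.** On $S\times S$ we have $\Gamma_m^*=\operatorname{off}(\Sigma_m^*)$, where

$$\Sigma_m^*=U_m\Lambda_m^*U_m^T+\sum_{k\in H_m}(e_kv_{m,k}^T+v_{m,k}e_k^T).$$

Here $U_m$ is $s\times a_m$, $\Lambda_m^*$ is diagonal with entries $\pm1$, and $H_m\subset S$ is a set of $h_m$ hubs. Either $a_m$ or $h_m$ may be zero.

**(B) Spread.** With $V_m=(v_{m,k})_{k\in H_m}$, the matrix $[U_m,V_m]$ has full column rank after any $2R$ rows are deleted.

**(C) Sizes.** We have $r_m^*:=a_m+2h_m\le R$ and $s>\max\{3R,\,M(R+2)\}$.

**Remark.** Given (C), Assumption (B) holds for generic $U_m,V_m$. Lemmas A.2 and A.5 show that $r_m^*$ is the smallest dimension that represents $\Gamma_m^*$, so the fitted model contains the truth. They also show that $r_m^*-h_m$ is the smallest dimension that approximates $\Gamma_m^*$ arbitrarily well. We call it the *border dimension*. Hubs use both signs of $\lambda$, which the model of [1] allows but its theory does not treat.

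Let $\mathcal H=\bigcup_mH_m$. For $k\in\mathcal H$, let $M_k$ be the number of views in which $k$ is a hub, and put

$$\psi_k=\delta-(M_k-1)(s-1).$$

All results assume (A)–(C).

**Theorem 3.1.** *Suppose $\psi_k>0$ for every hub. Then $\Pi_n(\xi=S,\mathbf r=\mathbf r^*)\to1$ and $B$ is tight. If $k\ne l$ are in $S$ and $k$ has a nonzero true coefficient in view $m$, the coverage of the credible interval for $\gamma_{m,kl}$ tends to $1-\alpha$. The same conclusions hold for every hub pattern if $J$ is a fixed positive definite matrix.*

The hypothesis holds for every $\nu$ if $M=1$ or if no hub is shared. The next result shows what sharing does.

**Theorem 3.2.** *Let $M\ge2$. Suppose that node $o$ is a hub in every view and that no other hub is shared. Put*

$$\delta_c=(M-1)(s-1)-2\sum_{m=1}^M(r_m^*-2).$$

*Then $\Pi_n(\xi=S,\ \mathbf r\in\{\mathbf r^*,\mathbf r^*-\mathbf 1\})\to1$, and*

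$$\log\frac{\Pi_n(\xi=S,\ \mathbf r=\mathbf r^*-\mathbf 1)}{\Pi_n(\xi=S,\ \mathbf r=\mathbf r^*)}=\frac{\delta_c-\delta}{4}\log n+O_P(1).$$

*Thus the dimensions are recovered if and only if $\delta>\delta_c$. In all cases $\sqrt n(\Gamma-\Gamma^*)$ is tight. If $\delta<\delta_c$, both $\|B\|/n^{1/4}$ and its reciprocal are tight.*

For general patterns, each hub has its own threshold.

**Theorem 3.3.** *Let $\omega=2|\mathcal H|\sum_mr_m^*$, and suppose $s>\omega+3R$. With posterior probability tending to one, $\xi=S$ and, for every $m$,*

$$\#\{k\in H_m:\psi_k<-\omega\}\ \le\ r_m^*-r_m\ \le\ \#\{k\in H_m:\psi_k\le\omega\}.$$

In particular, if $\omega<\delta<s-1-\omega$, each view loses exactly one dimension for each hub it shares. If every hub is shared and $\delta<s-1-\omega$, the posterior selects the border dimension in every view.

## 4 Uncertainty Quantification for Star-Shaped Effects

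The lost dimension also affects inference on edges. Consider stars with a common centre:

$$\Gamma_m^*=e_ov_m^T+v_me_o^T,\qquad v_{m,o}=0,\qquad v_{m,k}\ne0\ \text{ for } k\in S\setminus\{o\}.$$

Here $r_m^*=2$ and $\delta_c=(M-1)(s-1)$, so the condition of Theorem 3.1 is sharp. All $\binom{s-1}{2}$ edges between leaves have true coefficient zero. If a view is analysed alone, Theorem 3.1 gives each of these edges limiting coverage $1-\alpha$.

**Theorem 4.1.** *For these stars, suppose $\delta<(M-1)(s-1)$ and fix a view. Let $\mathcal E_n$ be the event that at least one fused credible interval for an edge between leaves in that view contains zero. With $Z\sim N(0,1)$,*

$$\limsup_{n\to\infty}P(\mathcal E_n)\le P\left(|Z|\le\frac{\log(2/\alpha-1)}{\sqrt{2(s-4)}}\right).$$

For a sense of scale, take $M=2$ and $s=88$, the numbers of views and selected regions in the application of [1]. Take $R=8$ and $\nu=RM+2$. The odds in favour of the wrong dimensions then grow like $n^{21}$. With limiting probability above $0.77$, all 3741 of the 95% intervals for edges between leaves in a given view exclude the true value. We do not claim that the data in [1] have this form.

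The proof shows why. On the rank-one model, the induced prior density of these edge coefficients vanishes to high order at zero. It therefore acts as a non-local prior in the sense of Johnson and Rossell [11], and the model that could return the value zero has been discarded.

## 5 Conclusion and Future Work

A shared inverse-Wishart slab can turn consistent, calibrated analyses of single views into a joint analysis that selects the wrong dimensions and undercovers. Under (A)–(C), Theorem 3.1 gives two remedies. One may fix $J$, or keep the model and its Gibbs sampler and take

$$\nu>RM-1+(M-1)(K-1).$$

Stars on all $K$ nodes show that this bound cannot be lowered.

Our results concern the exact posterior with $K$ fixed. They do not give the sample size at which the effect appears, or the time a sampler needs to find it. The exact thresholds inside the windows $|\psi_k|\le\omega$ remain open for patterns not covered by Theorems 3.1 and 3.2.

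## Appendix A

We prove six lemmas and then the theorems. Throughout, $\epsilon>0$ is sufficiently small. Constants in $\lesssim$ and $\asymp$ depend only on the fixed model and truth. Put

$$T_\epsilon=\{\xi=S,\ \|\Gamma-\Gamma^*\|_\infty\le\epsilon\},\qquad \kappa=\delta+s-1,$$

$$N(r)=N_s(r)=rs-\binom r2,\qquad \rho=\sum_m\{N(r_m^*)-h_m\}.$$

The symmetric $s\times s$ matrices of rank $r$ form a manifold of dimension $N(r)$. The map $B\mapsto B\Lambda B^T$ is a submersion into it wherever $B$ has full column rank.

Let $L_n(\Gamma)$ be the likelihood ratio against $\Gamma^*$. Its logarithm is a sum of concave functions, one for each edge of each view. Each has score $O_P(\sqrt n)$ at the truth. Within distance one of the truth, its second derivative is $\asymp-n$ with probability tending to one. By concavity, for some $c>0$, each edge factor of $L_n$ is at most

$$O_P(1)\exp[-cn\min\{(\gamma-\gamma^*)^2,1\}]\tag{2}$$

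uniformly in $\gamma$. Taylor expansion gives, uniformly for bounded $u$,

$$\log L_n(\Gamma^*+u/\sqrt n)=u^T\Delta_n-\tfrac12u^T\mathcal Iu+o_P(1),\qquad\Delta_n\Rightarrow N(0,\mathcal I),\tag{3}$$

where $\mathcal I$ is diagonal and positive definite.

**Lemma A.1.** *Let $\mu$ be a finite measure on $\{\xi=S\}$. If $\mu(T_\epsilon)\lesssim\epsilon^e$, then $\int L_n\,d\mu=O_P(n^{-e/2})$, and the part outside $T_{A_n/\sqrt n}$ is $o_P(n^{-e/2})$ when $A_n\to\infty$. If $\mu(T_\epsilon)\gtrsim\epsilon^e$, then $(\int L_n\,d\mu)^{-1}=O_P(n^{e/2})$.*

*Proof.* By (2), the shell $T_{(j+1)/\sqrt n}\setminus T_{j/\sqrt n}$ contributes at most $O_P(1)e^{-cj^2}(j+1)^en^{-e/2}$. The region at a fixed distance from $\Gamma^*$ contributes an exponentially small amount. Summing gives the upper bounds. For the lower bound, apply (3) on $T_{1/\sqrt n}$. ∎

The next two lemmas concern one view, and we drop $m$. Fix $r\le R$ and $\Lambda$, and let $\Sigma=B\Lambda B^T$ satisfy $\|\operatorname{off}(\Sigma-\Sigma^*)\|_\infty\le\epsilon$. Put $D_k=\Sigma_{kk}-\Sigma_{kk}^*$. Let $z_k$ be the smallest number at least $|D_k|$ in $\{1,2,4,\dots\}$ if $k\in H$, and in $\{\epsilon,2\epsilon,4\epsilon,\dots\}$ otherwise. A *cell* is a nonempty set consisting of all such $B$ with a given $z$.

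To each cell attach the list

$$1\ (a\text{ times}),\qquad z_k\ (k\in S),\qquad y_k=\max(1/z_k,\epsilon)\ (k\in H).$$

Order it as $\ell_1\ge\ell_2\ge\cdots$, breaking ties by a fixed rule. Let $C$ be the set of hubs whose $y_k$ is not among the first $r$ entries. Let $X$ be the set of non-hubs whose $z_k$ is among them.

**Lemma A.2.** *The singular values of $\Sigma$ satisfy $\max(\sigma_i,\epsilon)\asymp\ell_i$ for $i\le s$. The first $r$ entries include the $a$ ones and all $z_k$ with $k\in H$, so that*

$$r=r^*-|C|+|X|.$$

*Moreover, $z_k\gtrsim1/\epsilon$ for $k\in C$, and $z_k\asymp\epsilon$ for $k\notin H\cup X$. In particular $r\ge r^*-h$, and $r<r^*$ implies $\|B\|^2\gtrsim1/\epsilon$.*

*Proof.* Let $X_0=\{k\notin H:|D_k|>s\epsilon\}$. The $X_0\times X_0$ block of $\Sigma-\Sigma^*$ is strictly diagonally dominant and has rank at most $R+a$. Hence $|H\cup X_0|\le2R$. By (B), $W=[U,V,(e_k)_{k\in H\cup X_0}]$ has full column rank. There are finitely many such $W$.

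The matrix $\Sigma'=\Sigma^*+\sum_{k\in H\cup X_0}D_ke_ke_k^T$ is within $O(\epsilon)$ of $\Sigma$. After reordering columns, $\Sigma'=W\Xi W^T$, where $\Xi$ is block diagonal with blocks

$$\Lambda^*,\qquad\begin{pmatrix}D_k&1\\1&0\end{pmatrix}\ (k\in H),\qquad D_k\ (k\in X_0).$$

The nonzero singular values of $\Sigma'$ are therefore comparable to those of $\Xi$. A hub block has singular values $\asymp z_k$ and $\asymp1/z_k$. Weyl's inequality now gives the first claim. Since $\sigma_{r+1}=0$, all entries after the first $r$ are $\asymp\epsilon$. The other claims follow. ∎

For $\mu_1\ge\dots\ge\mu_r>0$, put $\Phi(\mu)=\max(1,\mu_1)\prod_{i\le r}\min(1,\mu_i)$.

**Lemma A.3.** *For $r\ge1$, every cell satisfies*

$$\int_{\rm cell}\det(I+B^TB)^{-r/2}\,dB\lesssim\epsilon^{N(r)}\,\Phi(\ell)^{-r/2}\prod_{k\in S}\frac{z_k}{\epsilon}\ \prod_{i\le r}\ell_i^{-(s-r+1)/2}.$$

*Proof.* Split the cell according to the set $P$ of $r$ rows that maximizes $|\det B_P|$. By Cramer's rule, every row $b_j$ is a combination of the rows in $P$ with coefficients in $[-1,1]$. Thus the singular values $\mu_i$ of $A=B_P\Lambda B_P^T$ are comparable to $\sigma_i$, and $\max(\mu_i,\epsilon)\asymp\ell_i$. Bound the integrand by $\det(I+B_PB_P^T)^{-r/2}$.

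*Rows outside $P$.* The vector $B_P\Lambda b_j$ lies in a cube of side $2\epsilon$ and in $A[-1,1]^r$. Given $B_P$, the possible $b_j$ therefore have volume $\lesssim\prod_i\mu_i^{-1/2}\min(\mu_i,\epsilon)$.

*Rows in $P$.* Write $B_P=O\operatorname{diag}(\mu)^{1/2}g$, where $O$ diagonalizes $A$ and $g\Lambda g^T=\Lambda$. Here the eigenvalues are placed to match the signs of $\Lambda$. The invariant measures on $GL_r$ and on nonsingular symmetric matrices are $|\det B_P|^{-r}dB_P$ and $|\det A|^{-(r+1)/2}dA$. Hence $dB_P\propto|\det A|^{-1/2}dA\,dg$, where $dg$ is Haar measure on $O(p,q)$ and $(p,q)$ is the signature of $\Lambda$.

The matrix $Q=gg^T$ satisfies $\det Q=1$ and $Q^{-1}=\Lambda Q\Lambda$. By Jacobi's identity, complementary principal minors of $Q$ are equal. So the principal minors containing a given index sum to $\frac12\det(I+Q)$. Keeping those that contain the index of the largest $\mu_i$ gives

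$$\det(I+B_PB_P^T)=\sum_{F\subset\{1,\dots,r\}}\det Q_{FF}\prod_{i\in F}\mu_i\ \ge\ \tfrac12\Phi(\mu)\det(I+Q).$$

Say $p\ge q$. The singular values of $g$ are ones and $e^{\pm t_i}$, with $t_1\ge\dots\ge t_q\ge0$. By the Cartan integration formula [12, Ch. I, §5], Haar measure gives $t$ a density proportional to

$$\prod_i\sinh^{p-q}(t_i)\prod_{i<j}\sinh(t_i-t_j)\sinh(t_i+t_j)\le\exp\sum_i(r-2i)t_i .$$

Since $\det(I+Q)\ge\exp(2\sum_it_i)$, the integral $\int\det(I+Q)^{-r/2}dg$ is finite.

*Integration over $A$.* It remains to integrate

$$\Phi(\mu)^{-r/2}\prod_i\mu_i^{-(s-r+1)/2}\min(\mu_i,\epsilon)^{s-r}.$$

For $\mu_i<\epsilon$ this is proportional to $\mu_i^{(s-2r-1)/2}$, which is increasing by (C). We may thus replace each $\mu_i$ by $\ell_i$, up to constants. Finally, $A$ ranges in a box of volume $\lesssim\epsilon^{r(r+1)/2}\prod_{k\in S}(z_k/\epsilon)$, and $r(s-r)+r(r+1)/2=N(r)$. ∎

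We now return to $M$ views. For $C\subset\mathcal H$, write $c_m=|C\cap H_m|$ and $\Psi(C)=\sum_{k\in C}\psi_k$. Define

$$f(C)=\Psi(C)+\sum_{m:\,c_m>0}\{c_m(r_m^*-4)+r_m^*\},$$

$$g(C)=\Psi(C)+\sum_m\{c_m(r_m^*-3)+|C|(r_m^*-c_m)\}.$$

Since $r_m^*\ge2c_m$, each summand of $f-\Psi$ is nonnegative and nondecreasing in $c_m$. Also $g\le\Psi+\omega$. We will use the identities

$$\Psi(C)=\kappa|C|-(s-1)\sum_mc_m,\qquad 2N(r^*-c)-2N(r^*)+c(s-r^*+c-1)=-c(s-r^*+2).\tag{4}$$

Call $C$ *admissible* for a dimension vector $r$ if $d_m:=r_m-r_m^*+c_m\ge0$ for all $m$.

**Lemma A.4.** *We have $\Pi(T_\epsilon,\mathbf r=r)\lesssim\sum_C\epsilon^{\rho+E(C,r)/2}$, where the sum is over admissible $C$ and*

$$E(C,r)=\kappa|C|+\sum_m\big\{2N(r_m)-2N(r_m^*)+c_m(s-r_m-1)-d_m(s+1)+r_m\min(c_m,1)\big\}.$$

*Moreover,*

$$E(C,r)\ge f(C)+(s-3R)\sum_md_m,\qquad E(C,\mathbf r^*)\ge0.\tag{5}$$

*Proof. Step 1: separating the views.* Choose $\theta\in[0,1]^M$ so that $G=\sum_m\theta_m\Sigma_m$ satisfies $|G_{kk}|\ge\max_m|\Sigma_{m,kk}|/(4s)$ for every $k$. This is possible because each $k$ excludes a set of volume at most $1/(2s)$.

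Since $BB^T\succeq\pm G$, in any orthonormal basis each principal minor of $BB^T$ is at least the absolute value of the corresponding minor of $G$. Expand the determinant in an eigenbasis of $G$, and use that $\operatorname{off}(G)$ is bounded on $T_\epsilon$. This gives

$$\det(I+BB^T)\ge\prod_i\{1+\sigma_i(G)\}\asymp\prod_k(1+|G_{kk}|)\gtrsim\prod_{k\in\mathcal H}\bar z_k,$$

where $\bar z_k=\max_{m:k\in H_m}z_{m,k}$. Also $\det(I+BB^T)\ge\det(I+B_m^TB_m)$. By (1),

$$\pi_\delta(B)\lesssim\prod_{k\in\mathcal H}\bar z_k^{-\kappa/2}\prod_m\det(I+B_m^TB_m)^{-r_m/2}.\tag{6}$$

*Step 2: summing over cells.* Fix $\lambda$ and the sets $C_m,X_m$ of Lemma A.2; there are finitely many choices. Put $C=\bigcup_mC_m$. Then $d_m=|X_m|+c_m-|C_m|\ge0$, so $C$ is admissible.

A view with $r_m=0$ contributes the factor one. In any other view, write $r=r_m$. Using $y_k\ge1/z_k$ on $H_m$ and $z_k\ge\epsilon$ on $X_m$, the bound of Lemma A.3 is at most a constant times

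$$\epsilon^{N(r)-h_m}\max(1,\ell_1)^{-r/2}\prod_{k\in H_m\cup X_m}F_k(z_k),$$

with the following factors and geometric sums.

| Node | $F_k(z)$ | Range | Order of the sum |
|---|---|---|---|
| $k\in C_m$ | $z^{-(s-r-1)/2}$ | $z\gtrsim1/\epsilon$ | $\epsilon^{(s-r-1)/2}$ |
| $k\in X_m$ | $\epsilon^{-1-r/2}z^{-(s-r-1)/2}$ | $z\ge\epsilon$ | $\epsilon^{-(s+1)/2}$ |
| $k\in H_m\setminus C_m$ | $z^{1+r/2}\max(1,\epsilon z)^{-(s-r+1)/2}$ | $z\ge1$ | $\epsilon^{-1-r/2}$ |

The sums converge because $s>2R+1$. The third order is the product of the first two. So the nodes of $(C\cap H_m)\cup X_m$ contribute $\epsilon^{\{c_m(s-r-1)-d_m(s+1)\}/2}$.

If $c_m>0$, choose one $k\in C\cap H_m$ and use $\max(1,\ell_1)\ge z_k$. This multiplies the sum for $k$ by order $\epsilon^{r/2}$, whether $k$ is in the first or the third row. If $c_m=0$, use $\max(1,\ell_1)\ge1$.

For $k\in C$, the factor $\bar z_k^{-\kappa/2}$ in (6) is $\lesssim\epsilon^{\kappa/2}$. For $k\in\mathcal H\setminus C$, it is at most $\prod_{m:k\in H_m}z_{m,k}^{-\kappa/(2M)}$. By (C), $\kappa/(2M)>1+R/2$, so these remaining hubs contribute bounded sums. Multiplying all factors gives the stated bound.

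*Step 3: the inequalities.* If all $d_m=0$, then (4) gives $E=f(C)$. Raising one dimension from $r<R$ to $r+1$ raises $E$ by at least $s-2r-c_m-1\ge s-3R$. This proves the first inequality. At $\mathbf r^*$ we have $d_m=c_m$, so

$$E\ge\kappa|C|-\sum_mc_m(r_m^*+2)\ge|C|\{\kappa-M(R+2)\}\ge0.\qquad∎$$

**Lemma A.5.** *For every $C\subset\mathcal H$,*

$$\Pi(T_\epsilon,\ r_m=r_m^*-c_m\text{ for all }m)\gtrsim\epsilon^{\rho+g(C)/2}.$$

*Proof.* Consider one view, and first let $c=0$. By the factorization in Lemma A.2, all matrices in the affine space

$$\mathcal A=\Sigma^*+\operatorname{span}\{e_ke_k^T:k\in H\}$$

have rank $r^*$, a common signature and a common column space. For $\Lambda$ of that signature, the preimage of $\mathcal A$ under $B\mapsto B\Lambda B^T$ is a manifold of codimension $N(r^*)-h$. On it the coefficients are exact. A tube around a compact piece gives a bounded set of volume $\gtrsim\epsilon^{N(r^*)-h}$ on which the error is at most $\epsilon/2$.

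Now let $c>0$ and $r=r^*-c$. Delete the nodes of $C\cap H$ and apply this construction, which remains valid by (B), to the remaining graph. We obtain signs $\Lambda'$ and a bounded set of matrices with rows $b_j'\in\mathbb R^{r-c}$. Its volume is $\gtrsim\epsilon^{N_{s-c}(r-c)-(h-c)}$.

Put $\Lambda=I_c\oplus\Lambda'$ and $t=A_0\epsilon^{-1/2}$, with $A_0$ a large constant. Give the deleted nodes the rows of $tY$, where $Y$ is near $[I_c,0]$. The map $Y\mapsto\operatorname{off}(Y\Lambda Y^T)$ is a submersion there. So the rows that fit the edges among these nodes to within $\epsilon$ have volume $\gtrsim t^{cr}(\epsilon/t^2)^{\binom c2}$.

Gram–Schmidt gives a smooth $r\times(r-c)$ matrix $G(Y)$ with $Y\Lambda G=0$ and $G^T\Lambda G=\Lambda'$. Give each remaining node the row

$$b_j=t^{-1}Y^T(Y\Lambda Y^T)^{-1}u_j+Gb_j'.$$

Here $u_j\in\mathbb R^c$ is within $\epsilon$ of the true coefficients joining $j$ to the deleted nodes. Then $tY\Lambda b_j=u_j$ and $b_i^T\Lambda b_j=b_i'^T\Lambda'b_j'+O(t^{-2})$. For large $A_0$, all errors are at most $\epsilon$. The Jacobian of $(u_j,b_j')\mapsto b_j$ is $\asymp t^{-c}$. The total volume is therefore at least of order

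$$t^{cr}(\epsilon/t^2)^{\binom c2}(\epsilon/t)^{c(s-c)}\epsilon^{N_{s-c}(r-c)-h+c}\asymp\epsilon^{N(r)-h+c(s-r-1)/2}.$$

We used $N(r)=N_{s-c}(r-c)+c(s-c)+c(c+1)/2$.

Take the product of these sets over the views. The rows in $C$ are $O(\epsilon^{-1/2})$ and the others are bounded. Hadamard's inequality gives $\det(I+BB^T)\lesssim\epsilon^{-|C|}$. Now (1) and (4) give the result. ∎

**Lemma A.6.** $\Pi_n(\xi\ne S)=O_P(n^{-1/2})$.

*Proof.* By Lemmas A.1 and A.5, $\int L_n\,d\Pi$ is bounded below, in probability, by a power of $n$. By (2), parameters at a fixed distance from $\Gamma^*$ thus have exponentially small posterior mass. We may therefore assume that $\xi\supset S$, and that some row $k\in S$ of some $B_m$ has norm at least a fixed $c_0>0$.

Let $j\in\xi\setminus S$. Given $\xi$, $\lambda$ and the rows $B_S$, row $j$ is multivariate $t$ with $\delta+s$ degrees of freedom and scale matrix $(I+B_S^TB_S)/(\delta+s)$. Hence $\gamma_{m,jk}$ has a uniformly bounded conditional density. By (2), the likelihood ratio of the edges outside $S\times S$ has conditional prior mean $O_P(n^{-1/2})$, uniformly in $B_S$. The law of $(\lambda,B_S)$ and the likelihood inside $S\times S$ are the same as when $\xi=S$. The claim follows. ∎

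**Proof of Theorem 3.1.** For nonempty $C$ we have $f(C)\ge\Psi(C)>0$. By Lemmas A.4 and A.5, $\Pi(T_\epsilon,\mathbf r=\mathbf r^*)\asymp\epsilon^\rho$, and every other dimension vector has a strictly larger exponent. Lemmas A.1 and A.6 give recovery of $S$ and $\mathbf r^*$, and tightness of $\sqrt n(\Gamma-\Gamma^*)$.

Since $\|B\|^2\le\det(I+BB^T)$, we have

$$\|B\|^\eta\pi_\delta(B)\lesssim\pi_{\delta-\eta}(B),\qquad0<\eta<\delta.\tag{7}$$

For small $\eta$ the hypothesis also holds at $\delta-\eta$. So the posterior mean of $\|B\|^\eta1\{\xi=S\}$ is $O_P(1)$, and $B$ is tight.

For coverage, fix $\lambda$ with $\mathbf r=\mathbf r^*$ and write $\Gamma=\phi(B)$. For bounded $B\in T_\epsilon$, Lemma A.2 gives $C_m=\emptyset$, and hence $X_m=\emptyset$. Thus $\Sigma_m$ is within $O(\epsilon)$ of the space $\mathcal A_m$ from Lemma A.5. It follows that

$$\mathcal F:=\phi^{-1}(\Gamma^*)=\{B:\Sigma_m\in\mathcal A_m\text{ for all }m\}.$$

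If $\mathcal F$ is empty, this $\lambda$ is negligible by tightness. Otherwise, the submersion property shows that $\mathcal F$ is a manifold of codimension $\rho$, and that locally $\operatorname{dist}(B,\mathcal F)\lesssim\|\phi(B)-\Gamma^*\|$. So $d\phi$ is injective on the normal spaces of $\mathcal F$.

On $\mathcal F$, the matrix $B_m$ has the column space of $W_m=[U_m,V_m,(e_k)_{k\in H_m}]$. The image of $d\phi$ is therefore the same space at every point of $\mathcal F$, namely

$$\mathcal T=\prod_m\{\operatorname{off}(W_mY^T+YW_m^T):Y\in\mathbb R^{s\times r_m^*}\}.$$

Take continuous, compactly supported functions $\chi$ and $\varphi$. Rescaling the normal coordinates in a tubular neighbourhood of $\mathcal F$ gives

$$n^{\rho/2}\int\chi(B)\,\varphi\big(\sqrt n(\phi(B)-\Gamma^*)\big)\pi_\delta(B)\,dB\to c_\chi\int_{\mathcal T}\varphi(u)\,du,$$

where $c_\chi$ does not depend on $\varphi$. Thus the local prior is flat on $\mathcal T$.

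Combine this with (3), and remove the cutoffs by tightness. The posterior of $\sqrt n(\Gamma-\Gamma^*)$ then approaches $N(\mathcal V\Delta_n,\mathcal V)$ in the bounded Lipschitz metric, in probability. Here $\mathcal V=P(P^T\mathcal IP)^{-1}P^T$, and the columns of $P$ are a basis of $\mathcal T$. Since $\mathcal V\Delta_n\Rightarrow N(0,\mathcal V)$, every coordinate that does not vanish on $\mathcal T$ has limiting coverage $1-\alpha$. If $k$ has a nonzero true coefficient in view $m$, row $k$ of $W_m$ is nonzero. So coordinate $(m,kl)$ does not vanish on $\mathcal T$.

For fixed $J$, the density of $B$ is Gaussian. It is continuous, positive and $\lesssim\pi_\delta$ for every $\delta$. The upper bounds therefore hold with $\delta$ as large as we wish, and the lower bound for $C=\emptyset$ is unchanged. In Lemma A.6 the conditional density is Gaussian and again bounded. The same proof applies. ∎

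**Proof of Theorem 3.2.** We have $f(\{o\})=g(\{o\})=\delta-\delta_c$, and $\psi_k=\delta$ for every other hub. Lemma A.5 and the second inequality of (5) give

$$\Pi(T_\epsilon,\mathbf r=\mathbf r^*)\asymp\epsilon^\rho.$$

A set $C$ admissible for $\mathbf r^*-\mathbf 1$ has all $c_m\ge1$, and $\Psi(C)\ge\psi_o$. Hence $f(C)\ge f(\{o\})$, and

$$\Pi(T_\epsilon,\mathbf r=\mathbf r^*-\mathbf 1)\asymp\epsilon^{\rho+(\delta-\delta_c)/2}.\tag{8}$$

For any other $r$, each admissible $C$ contains a hub other than $o$ or has some $d_m>0$. Since $f(C)\ge f(C\cap\{o\})+\delta|C\setminus\{o\}|$, (5) gives $E(C,r)>\min(0,\delta-\delta_c)$. Lemmas A.1 and A.6 now give the concentration, the odds and tightness of $\sqrt n(\Gamma-\Gamma^*)$.

Let $\delta<\delta_c$. By Lemma A.2, $n^{1/4}/\|B\|$ is tight. Apply (7), and (8) at $\delta-\eta$. The posterior mean of $\|B\|^\eta1\{\xi=S,\mathbf r=\mathbf r^*-\mathbf 1\}$ is then $O_P(n^{\eta/4})$. So $\|B\|/n^{1/4}$ is tight. ∎

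**Proof of Theorem 3.3.** The set $C_0=\{k:\psi_k<0\}$ minimizes $\Psi$. By Lemma A.5,

$$\Pi(T_\epsilon)\gtrsim\epsilon^{\rho+\{\Psi(C_0)+\omega\}/2}.$$

Suppose that $r$ violates the stated inequalities and that $C$ is admissible for $r$. If some $d_m>0$, then (5) gives $E(C,r)\ge\Psi(C_0)+s-3R>\Psi(C_0)+\omega$. Otherwise $c_m=r_m^*-r_m$ for all $m$. Then $C$ omits a hub with $\psi_k<-\omega$ or contains one with $\psi_k>\omega$, and again $E(C,r)\ge\Psi(C)>\Psi(C_0)+\omega$. Lemmas A.1 and A.6 complete the proof. ∎

**Proof of Theorem 4.1.** By Theorem 3.2 we may restrict to $\xi=S$ and $\mathbf r=\mathbf 1$, and $\sqrt n(\Gamma-\Gamma^*)$ is tight. In view $m$, let $t_m$ be the latent coordinate of the hub and let $\lambda_m$ be the active sign. Put $\tau_m=\lambda_m/t_m^2$ and $w_{m,k}=\gamma_{m,ok}$. For leaves $k\ne l$,

$$\gamma_{m,kl}=\tau_mw_{m,k}w_{m,l}.\tag{9}$$

Hence $\sqrt n\,\tau_m$ and $\sqrt n(w_m-v_m)$ are tight.

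The change of variables from $B_m$ to $(\tau_m,w_m)$ has Jacobian proportional to $|\tau_m|^p$, where $p=(s-4)/2>0$. The two signs have equal prior probability. As $\tau\to0$ with $w$ bounded, the leaf rows tend to zero uniformly, and so

$$\det(I+B^TB)=\{1+o(1)\}\sum_m|\tau_m|^{-1}.$$

Put $\varsigma_m^2=\sum_{k<l}\mathcal I_{m,kl}v_{m,k}^2v_{m,l}^2$ and $\theta_m=\varsigma_m\sqrt n\,\tau_m$. By (3) and (9), the local log likelihood is $\sum_m(Z_{n,m}\theta_m-\theta_m^2/2)$, plus a function of $w$, plus $o_P(1)$. Here $Z_n\Rightarrow Z\sim N(0,I_M)$. By (1) and tightness, the posterior of $\theta$ approaches in total variation the density proportional to

$$\Big(\sum_m\frac{\varsigma_m}{|\theta_m|}\Big)^{-(\kappa+M)/2}\prod_m|\theta_m|^pe^{Z_{n,m}\theta_m-\theta_m^2/2}.$$

This density is continuous in $Z_n$, so in the limit we may replace $Z_n$ by $Z$.

The marginal density of $\theta_m$ is proportional to $|\theta|^p\chi(|\theta|)e^{Z_m\theta-\theta^2/2}$, where $\chi$ is nondecreasing and does not depend on $Z_m$. Define

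$$A(z)=\log\int_0^\infty\theta^p\chi(\theta)e^{z\theta-\theta^2/2}\,d\theta .$$

The log odds of $\theta_m>0$ are $A(Z_m)-A(-Z_m)$. Since $\chi$ is nondecreasing, $A'(z)\ge\mu(z)$, where $\mu(z)$ is the mean of the density proportional to $\theta^pe^{z\theta-\theta^2/2}$ on $(0,\infty)$. Integration by parts and Jensen's inequality give

$$\mu(z)=z+pE(1/\theta)\ge z+p/\mu(z).$$

Hence $\mu(z)\ge z/2+\sqrt p$. Integrating over $[-|Z_m|,|Z_m|]$ yields

$$|A(Z_m)-A(-Z_m)|\ge2\sqrt p\,|Z_m|=\sqrt{2(s-4)}\,|Z_m|.$$

By (9), with posterior probability tending to one, every coefficient $\gamma_{m,kl}$ between leaves has the sign of $\theta_mv_{m,k}v_{m,l}$. If any of their intervals contains zero, then $\Pi_n(\theta_m>0)$ lies in $[\alpha/2,1-\alpha/2]$ up to $o_P(1)$. In the limit this requires $\sqrt{2(s-4)}\,|Z_m|\le\log(2/\alpha-1)$. The portmanteau theorem gives the result. ∎
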